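# Almost everywhere convergence of design adapted Haar series estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hard thresholding of Haar wavelets which are orthonormal with respect to the empirical design measure yields a multivariate regression estimate with good $L_2$ error bounds for every design distribution. In this paper we ask whether this estimate also converges almost everywhere for every design. It does not. There are a design and a continuous regression function for which it diverges unboundedly almost everywhere, even without noise. A modulus of continuity of order $(\log\log\log\log(1/t))^{-\alpha}$ guarantees convergence for all designs if and only if $\alpha>1/2$.

The results rest on a sharp maximal inequality. For the Haar system of an arbitrary measure, the maximal thresholding operator on expansions with $B$ levels has worst case $L_2$ norm of order $\sqrt{\log\log B}$. In particular, Tao's theorem on almost everywhere convergence of thresholded wavelet series fails for general Haar systems, and we determine the exact Weyl multiplier which restores it.

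*AMS classification:* Primary 62G08; secondary 62G20, 42C40, 60G42.

*Key words and phrases:* almost everywhere convergence, hard thresholding, maximal inequality, nonparametric regression, unbalanced Haar wavelets, Weyl multiplier.

## 1 Introduction

**1.1 Pointwise consistency in nonparametric regression.** Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed with values in $\mathbb R^d\times\mathbb R$. Let $\mu$ be the distribution of $X$ and let $m(x)=\mathbf E\{Y|X=x\}$. An estimate $m_n$ based on the first $n$ observations is called *strongly pointwise consistent* if, with probability one,

$$m_n(x)\to m(x)\quad\text{for }\mu\text{-almost all }x. \tag{1}$$

For bounded $Y$, suitably tuned kernel and nearest neighbor estimates satisfy (1) without any condition on $\mu$ or $m$. See Devroye (1981) and Chapter 25 in Györfi et al. (2002).

**1.2 Design adapted orthogonal series estimates.** Thresholding estimates expand the data in an orthonormal system and keep the large coefficients. Their $L_2$ error can be analyzed by Parseval's identity. Their pointwise behavior is more delicate, because lowering the threshold sums the series in the order of decreasing coefficients, and rearranged orthogonal series may diverge. For classical wavelets, Tao (1996) showed that this rearrangement is harmless.

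Kohler (2008) introduced a thresholding estimate for arbitrary multivariate designs. Earlier univariate constructions placed the jumps of the Haar functions at empirical quantiles. Kohler keeps the dyadic cells and adapts the values of the functions instead. The two halves of a cell may then have very different probabilities. His $L_2$ bounds are not affected by this, and they require no density of $X$. We ask whether (1) is unaffected, too.

**1.3 Description of the main results.** The answer is negative. In Theorem 1 we construct a design and a continuous regression function for which the estimate has upper limit $+\infty$ and lower limit $-\infty$ almost everywhere. Neither truncation nor soft thresholding restores convergence. The same theorem gives the exact weight on the Haar coefficients of $m$ which excludes divergence. In terms of the modulus of continuity, the borderline is a power of a fourfold logarithm (Corollary 1).

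The cause is deterministic. Theorem 2 gives the sharp order $\sqrt{\log\log B}$ for the maximal thresholding operator of the Haar system in $L_2(\mu)$. Here $B$ bounds either the number of levels or the imbalance of the splits. Theorem 3 shows that thresholded expansions converge almost everywhere if the coefficients satisfy $\sum a^2\log\log(1/|a|)<\infty$, and that no weight of smaller order suffices.

For the usual designs, including those with discrete and continuous components, no smoothness is needed (Theorem 4). Finally, our proofs show that the $L_2$ bound in Kohler (2008) holds, up to a constant factor, without truncation of the estimate (Theorem 5). Whether truncation is needed was left open there.

**1.4 Discussion of related results.** Design adapted wavelet estimates have been studied by Delouille, Franke and von Sachs (2001), Kohler (2003, 2008), Krebs (2018) and Luo, Horiguchi and Ma (2026), among others, with emphasis on quadratic error. We know of no earlier investigation of (1) for these estimates.

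The Haar system of a general measure is an unconditional basis of $L_p$, $1<p<\infty$ (Girardi and Sweldens (1997)). It is even a greedy basis, see Kamont (2001) and the extensions in Gulgowski, Kamont and Passenbrunner (2023). So in norm, thresholding behaves as it does for Lebesgue measure. The pointwise results of Tao (1996) and Tao and Vidakovic (2000) use that the heights of classical wavelets grow geometrically with the level, which fails for a general measure. For the trigonometric system, thresholding can diverge almost everywhere (Körner (1996)).

The best earlier result we know that applies to general Haar systems concerns arbitrary rearrangements. For these, Karagulyan (2020) obtained the Weyl multiplier $\log k$ in the setting of martingale differences. Applied to the decreasing rearrangement, this gives convergence if $\sum a^2\log(1/|a|)<\infty$. Theorem 3 replaces the logarithm by an iterated logarithm and shows that this is optimal.

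Several of our tools are known. Lemma 4 follows the good-$\lambda$ method of Chang, Wilson and Wolff (1985), as used for finite maxima by Grafakos, Honzík and Seeger (2006) and by Karagulyan (2020). We combine it with an exponential supermartingale from Bercu and Touati (2008). Our example imitates the classical ordering of the Haar system in which a partial sum collects all terms of one sign (Nikishin and Ul'yanov (1967)). The main new steps are a reduction of thresholding to one fixed ordering of the system (Lemma 3), and a design for which the sizes of the coefficients produce the bad ordering (Lemma 2).

**1.5 Notation.** We write $\log$ and $\log_2$ for the logarithms to base $e$ and $2$. Set $\lambda_1(t)=\log\max\{t,e\}$ and $\lambda_{k+1}=\lambda_1\circ\lambda_k$. Thus $\lambda_k\ge1$ is the $k$-fold iterated logarithm. It is nondecreasing and satisfies $\lambda_k(st)\le s\lambda_k(t)$ for $s\ge1$.

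The indicator of a set $A$ is $1_A$, the $\mu$-average of $f$ over $A$ is $f_A$, and $\|\cdot\|_q$ is the norm of $L_q(\mu)$. The abbreviation a.e. refers to $\mu$. The letter $c$ denotes constants which may change from line to line. They are absolute in Lemmas 1, 3 and 4 and in Theorem 2.

**1.6 Outline.** Section 2 defines the Haar systems and the estimate. Section 3 states the results. Section 4 describes the basic example, and Section 5 contains the remaining proofs.

## 2 The Haar systems in $L_2(\mu)$ and $L_2(\mu_n)$

Let $\mu$ be a probability measure on $[0,1]^d$. The only *cell* of level $0$ is $[0,1]^d$. The cells of level $\ell+1$ arise by halving each cell of level $\ell$ in coordinate $1+(\ell\bmod d)$, with the midpoint assigned to the right half. We write $\ell(Q)$ for the level of $Q$, and $Q_\ell(x)$ for the cell of level $\ell$ containing $x$. The union of all cells of measure zero is a null set, which we ignore.

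Label the two halves $Q',Q''$ of $Q$ so that $\mu(Q')\le\mu(Q'')$. Call $Q$ *active* if $\mu(Q')>0$. All sums over $Q$ run over active cells. For these we set

$$p_Q=\frac{\mu(Q')}{\mu(Q)},\qquad \sigma_Q=\sqrt{\frac{\mu(Q')\mu(Q'')}{\mu(Q)}},\qquad h_Q=\sigma_Q\left(\frac{1_{Q'}}{\mu(Q')}-\frac{1_{Q''}}{\mu(Q'')}\right). \tag{2}$$

Then

$$\sigma_Qh_Q=1_{Q'}-p_Q1_Q,\qquad \sigma_Q^2\le\mu(Q')\le2\sigma_Q^2,\qquad \sigma_Q^2\le\mu(Q)/4. \tag{3}$$

The constant $1$ and the functions $h_Q$ form an orthonormal basis of $L_2(\mu)$. The coefficients of $f$ are

$$a_Q=a_Q(f)=\sigma_Q\Delta_Q,\qquad\text{where }\Delta_Q=f_{Q'}-f_{Q''}.$$

The conditional expectation given the cells of level $\ell$ is $E_\ell f=\int f\,d\mu+\sum_{\ell(Q)<\ell}a_Qh_Q$. We have $E_\ell f\to f$ a.e. The maximal function $Mf=\sup_\ell|E_\ell f|$ satisfies Doob's inequality $\|Mf\|_q\le\frac q{q-1}\|f\|_q$ for $q>1$. The thresholded expansions and their maximal function are

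$$S_\delta f=\int f\,d\mu+\sum_{Q:|a_Q|>\delta}a_Qh_Q,\qquad S^*f=\sup_{\delta>0}|S_\delta f|.$$

Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$. Define $\hat\sigma_Q$ and $\hat h_Q$ by (2) with $\mu_n$ in place of $\mu$, and set both to zero if one half of $Q$ contains no data point. With $\bar Y_A$ denoting the average of those $Y_i$ for which $X_i\in A$, put

$$\hat a_Q=\frac1n\sum_{i=1}^nY_i\hat h_Q(X_i)=\hat\sigma_Q(\bar Y_{Q'}-\bar Y_{Q''}).$$

Let $\eta_\delta$ be hard thresholding, soft thresholding, or any other odd measurable function with

$$\eta_\delta(t)=0\ \text{ for }|t|\le\delta,\qquad |\eta_\delta(t)-t|\le\delta\ \text{ for all }t. \tag{4}$$

For $n\ge2$ set $D_n=d\lceil\log_2(n)/d\rceil$ and $\delta_n=\sqrt{c_1\log(n)/n}$. The estimate is

$$\tilde m_n=\eta_{\delta_n}(\bar Y_{[0,1]^d})+\sum_{\ell(Q)<D_n}\eta_{\delta_n}(\hat a_Q)\,\hat h_Q. \tag{5}$$

It does not depend on the labeling of the halves, and inactive cells would almost surely contribute nothing. For hard thresholding it is exactly the estimate (12) of Kohler (2008).

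We group the active cells into the classes

$$\mathcal K_k=\{Q:2^{-k-1}<\sigma_Q\le2^{-k}\}$$

and write $k(Q)=k$ for $Q\in\mathcal K_k$. The following lemma replaces the geometric growth of the classical Haar functions.

**Lemma 1** *Let $f\in L_2(\mu)$ and let $J$ be a set of active cells.*

*a) If $J$ is finite, then $\big\|\sum_{Q\in J}|h_Q|\big\|_2\le15\,|J|^{1/2}$.*

*b) Each class $\mathcal K_k$ is finite. If $J\subseteq\mathcal K_k$ and $q\in\{1,3\}$, then*
$$\Big\|\sum_{Q\in J}|a_Qh_Q|\Big\|_q^q\le c\sum_{Q\in J}|\Delta_Q|^q\sigma_Q^2.$$

*c) There are functions $g_1,g_2$ with $\|g_1\|_2,\|g_2\|_2\le3\|f\|_2$ such that*
$$\sum_{Q\in J}|a_Qh_Q|\le g_1+g_2\cdot\Big(\sum_{Q\in J}p_Q1_Q\Big)^{1/2}\quad\text{a.e.}$$

Lemma 1 is proved in Section 5.1.

## 3 Almost everywhere convergence

In all statements about the estimate we assume, for some $\kappa\ge0$ and $L>0$:

(A1) $X\in[0,1]^d$ a.s.

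(A2) $\mathbf E\{\exp(t(Y-m(X)))\,|\,X\}\le\exp(\kappa^2t^2/2)$ a.s. for all $t\in\mathbb R$.

(A3) $|m|\le L$ on $[0,1]^d$.

These are the assumptions of Kohler (2008), with an equivalent form of the sub-Gaussian condition. As there, the constant in the threshold has to be large. We assume throughout that

$$c_1\ge1280\,(\kappa^2+L^2). \tag{6}$$

**Theorem 1** *a) For every design $\mu$, the estimate (5) is strongly pointwise consistent if*

$$\sum_Qa_Q(m)^2\,\lambda_3(\ell(Q))<\infty. \tag{7}$$

*b) Let $d\ge1$ and let $w\ge0$ satisfy $w(\ell)=o(\lambda_3(\ell))$ as $\ell\to\infty$. Then there are a design $\mu$ and a continuous function $m:[0,1]^d\to[-1,1]$ with $\sum_Qa_Q(m)^2w(\ell(Q))<\infty$ such that, with probability one,*

$$\limsup_{n\to\infty}\tilde m_n(x)=+\infty\quad\text{and}\quad\liminf_{n\to\infty}\tilde m_n(x)=-\infty\qquad\text{a.e.}$$

*This holds for every error distribution satisfying (A2), including $Y=m(X)$, and for all $\eta_\delta$ and $c_1$ satisfying (4) and (6).*

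In part b), the estimate truncated at $\pm L$ takes both values $L$ and $-L$ infinitely often at almost every point. For smoothness classes which do not refer to $\mu$ we get the following result.

**Corollary 1** *Let $\alpha>0$. The estimate (5) is strongly pointwise consistent for all designs and all regression functions which satisfy, for some $C$,*

$$|m(x)-m(z)|\le C\,\lambda_4(1/\|x-z\|)^{-\alpha}\qquad(x\ne z), \tag{8}$$

*if and only if $\alpha>1/2$.*

**Proof.** A cell of level $\ell$ has diameter at most $\sqrt d\,2^{-\lfloor\ell/d\rfloor}$. So (8) implies

$$\sum_{\ell(Q)\ge\ell}a_Q^2=\|m-E_\ell m\|_2^2\le c\,\lambda_3(\ell)^{-2\alpha}.$$

Hence the cells with $2^i\le\lambda_3(\ell(Q))<2^{i+1}$ contribute at most $c\,2^{i(1-2\alpha)}$ to (7). This is summable for $\alpha>1/2$. A counterexample for $\alpha=1/2$, and hence for all smaller $\alpha$, is given at the end of Section 5.5. □

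The main tool is the following maximal inequality.

**Theorem 2** *Let $\mu$ be arbitrary, $f\in L_2(\mu)$ and $B\ge16$. Assume that one of the following conditions holds:*

*(i) $p_Q\ge1/B$ whenever $a_Q(f)\ne0$.*

*(ii) Every point lies in at most $B$ cells $Q$ with $a_Q(f)\ne0$.*

*Then*

$$\|S^*f\|_2\le c\,\sqrt{\log\log B}\;\|f\|_2. \tag{9}$$

*Conversely, for every $B\ge16$ there are $\mu$ and $f\neq0$ with at most $B$ nonzero coefficients such that (i) and (ii) hold and $\|S^*f\|_2\ge c^{-1}\sqrt{\log\log B}\,\|f\|_2$.*

For the thresholded expansion itself this leads to an exact Weyl multiplier.

**Theorem 3** *a) Let $\mu$ be arbitrary and $f\in L_2(\mu)$. If $\sum_{a_Q\ne0}a_Q^2\,\lambda_2(1/|a_Q|)<\infty$, then $S_\delta f\to f$ a.e. as $\delta\to0$.*

*b) Let $w\ge0$ satisfy $w(t)=o(\lambda_2(t))$ as $t\to\infty$. Then there are $\mu$ and a continuous $f$ with $\sum_{a_Q\ne0}a_Q^2\,w(1/|a_Q|)<\infty$ such that $\limsup_{\delta\to0}S_\delta f=+\infty$ and $\liminf_{\delta\to0}S_\delta f=-\infty$ a.e.*

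Divergence requires that typical points fall into halves of arbitrarily small conditional probability.

**Theorem 4** *Assume*

$$\inf_{\ell}\frac{\mu(Q_{\ell+1}(x))}{\mu(Q_\ell(x))}>0\quad\text{a.e.} \tag{10}$$

*Then $S_\delta f\to f$ a.e. for every $f\in L_2(\mu)$, and the estimate (5) is strongly pointwise consistent for every bounded regression function.*

Our last result concerns the $L_2$ error of the untruncated estimate.

**Theorem 5** *For every design, with $a_Q=a_Q(m)$ and a constant $c$ depending only on $d,\kappa,L$ and $c_1$,*

$$\mathbf E\|\tilde m_n-m\|_2^2\le c\Big(\delta_n^2+\sum_{\ell(Q)<D_n}\min\{a_Q^2,\delta_n^2\}+\sum_{\ell(Q)\ge D_n}a_Q^2\Big).$$

**Remark 1.** Condition (10) holds if $\mu$ has a density with respect to $\nu=\nu_1\otimes\dots\otimes\nu_d$, where each $\nu_i$ is the sum of Lebesgue measure and a finite discrete measure. Indeed, for $\nu_i$ the ratios in (10) tend to $1$ at atoms and to $1/2$ at Lebesgue almost every point. So $\nu$ satisfies (10). Moreover, $\mu(Q_\ell(x))/\nu(Q_\ell(x))$ has a positive finite limit for $\mu$-almost all $x$.

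**Remark 2.** Let $\pi$ be a partition into cells of level at most $D_n$. The functions which are piecewise constant on $\pi$ are spanned in $L_2(\mu)$ by $1$ and at most $|\pi|-1$ functions $h_Q$ with $\ell(Q)<D_n$. Hence Theorem 5 implies the bound in Theorem 1 of Kohler (2008), up to the constant factor. It also shows that the estimate is consistent in $L_2$ in the example of Theorem 1 b).

**Remark 3.** The proofs of (9) and of Theorem 3 a) use no geometry. They apply to any filtration which generates the $\sigma$-algebra of a probability space by successive splitting of atoms into two parts. The measure in Theorem 3 b) has no atoms. So for $d=1$ its distribution function turns the example into a bounded function and a general Haar system for Lebesgue measure on $[0,1]$.

## 4 An unfavorable design

We replace one balanced split by a long sequence of very unbalanced ones. This leaves the distribution of a $\pm1$-valued function unchanged, but makes its coefficients as small as we wish. The sample sizes involved are far beyond the reach of simulations.

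Set $T_N=16^{2^N-1}$, so that $T_0=1$ and $T_N=16\,T_{N-1}^2$. We note that

$$\lambda_2(2T_N)\le N\qquad(N\ge16). \tag{11}$$

**Lemma 2** *Let $N\ge16$ and let $A$ be a cell with prescribed mass $\mu(A)>0$. This mass can be distributed among the cells $T_N$ levels below $A$ in such a way that there are a function $g$, constant on these cells and zero outside $A$, and a union $H$ of these cells with the following properties.*

*a) $\int g\,d\mu=0$, $|g|\le3\sqrt N$ and $\mu(H)\ge\frac34\mu(A)$.*

*b) The function $g$ has fewer than $T_N$ nonzero coefficients. Each of them satisfies $\mu(A)/T_N\le a_Q^2\le\mu(A)$ and belongs to a cell with $p_Q\ge1/T_N$.*

*c) For every $x\in H$ there is $u\in[\mu(A)/T_N,\mu(A)]$ such that $S_\delta g(x)\ge N/4$ whenever $u/2\le\delta^2\le u$.*

**Proof.** A *comb of order $j\ge1$* in a cell $C$ is defined as follows. Put $r=8T_{j-1}$ and choose cells $C=C_0\supset C_1\supset\dots\supset C_r$, each a half of its predecessor. Give each *tooth* $C_{i-1}\setminus C_i$ the mass $s_C=\mu(C)/(2r)$. The *handle* $C_r$ then has mass $\mu(C)/2$. Let $\varepsilon_C$ be $1$ on the teeth, $-1$ on the handle and $0$ outside $C$.

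The function $\varepsilon_C$ has mean zero, and its nonzero coefficients belong to $C_0,\dots,C_{r-1}$. For $Q=C_{i-1}$ we have

$$p_Q=\frac1{2r-i+1},\qquad\Delta_Q=\frac{2r}{2r-i},\qquad\sigma_Q^2=\frac{2r-i}{2r-i+1}\,s_C.$$

Therefore

$$s_C<a_Q(\varepsilon_C)^2=\frac{4r^2}{(2r-i)(2r-i+1)}\,s_C<4s_C\qquad(1\le i\le r). \tag{12}$$

Place a comb of order $N$ in $A$. Place combs of order $N-1$ in its handle and in each of its teeth, and continue down to order $1$. Call the teeth and handles of the combs of order $1$ *leaves*. Since $T_j=2rT_{j-1}$ and $r+T_{j-1}\le T_j$, induction shows that a leaf inside a comb $C$ of order $j$ has mass at least $\mu(C)/T_j$ and lies at most $T_j$ levels below $C$. Inside the leaves we split the mass evenly.

Every $x\in A$ lies in $N$ nested combs. Let $\epsilon_1(x),\dots,\epsilon_N(x)$ be the corresponding values $\varepsilon_C(x)$, starting with the outermost comb. Under $\mu(\cdot\,|A)$ these are independent symmetric signs. Put $W_i=\epsilon_1+\dots+\epsilon_i$. Let $\tau$ be the first $i$ with $|W_i|\ge2\sqrt N$, and $\tau=N$ if there is none. On $A$ define

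$$g=W_\tau,\qquad H=\Big\{\max_{i\le N}|W_i|<2\sqrt N\Big\}.$$

Part a) follows from optional stopping and Kolmogorov's inequality.

The event $\{\tau\ge i\}$ is a union of combs of the $i$-th generation. So $g$ is the sum of some of the functions $\varepsilon_C$, and different combs use different Haar functions. There are at most $T_N$ leaves, hence fewer than $T_N$ cells are split in forming the combs. Together with (12) and $\mu(A)/T_N\le s_C\le\mu(A)/16$ this gives b).

Let $u$ be the mass of the leaf containing $x$, let $u/2\le\delta^2\le u$, and let $C$ be a comb of order $j$ containing $x$. If $x$ lies in a tooth of $C$, then $\delta^2\le u\le s_C$. By (12), all terms of $\varepsilon_C$ are kept. If $x$ lies in the handle, then $u\ge\mu(C)/(2T_{j-1})=8s_C$. So $\delta^2\ge4s_C$, and all terms of $\varepsilon_C$ are discarded. For $x\in H$ it follows that

$$S_\delta g(x)=|\{i\le N:\epsilon_i(x)=1\}|=\frac{N+W_N(x)}2\ge\frac N2-\sqrt N\ge\frac N4. \qquad\square$$

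## 5 Proofs

### 5.1 Proof of Lemma 1

Let $b_Q\ge0$ and $1\le q<\infty$. For $g\ge0$ we have $\int g\,p_Q1_Q\,d\mu=\mu(Q')g_Q\le\int_{Q'}Mg\,d\mu$. Duality and Doob's inequality give the classical bound for compensators,

$$\Big\|\sum b_Qp_Q1_Q\Big\|_q\le q\,\Big\|\sum b_Q1_{Q'}\Big\|_q,$$

with equality for $q=1$. By (3),

$$\Big\|\sum b_Q\sigma_Q|h_Q|\Big\|_q\le(q+1)\Big\|\sum b_Q1_{Q'}\Big\|_q. \tag{13}$$

If $x\in Q'\cap R'$ and $R\subsetneq Q$, then $R\subseteq Q'$, and therefore $\mu(R')\le\mu(Q')/2$. So for fixed $x$, the masses $\mu(Q')$ with $x\in Q'$ differ from each other by factors of at least two.

a) By this observation and (3),

$$\sum_{Q\in J}\sigma_Q^{-1}1_{Q'}\le5\max_{Q\in J}\mu(Q')^{-1/2}1_{Q'}.$$

The square of the maximum has integral at most $|J|$. Apply (13) with $q=2$.

b) For $Q\in\mathcal K_k$ we have $4^{-k-1}<\mu(Q')\le2\cdot4^{-k}$. So each point lies in at most three of the sets $Q'$, $Q\in\mathcal K_k$. In particular $\mathcal K_k$ is finite, and

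$$\Big\|\sum_{Q\in J}|\Delta_Q|1_{Q'}\Big\|_q^q\le3^{q-1}\sum_{Q\in J}|\Delta_Q|^q\mu(Q').$$

Apply (13) and (3).

c) By (3), $|a_Qh_Q|\le|a_Q|h_Q+2|\Delta_Q|p_Q1_Q$. Sum over $J$ level by level and use the Cauchy–Schwarz inequality. This gives the assertion with

$$g_1=\sum_{Q\in J}|a_Q|h_Q,\qquad g_2=2\Big(\sum_{Q\in J}\Delta_Q^2p_Q1_Q\Big)^{1/2}.$$

The first series is an $L_2$-bounded martingale, so it converges a.e. and $\|g_1\|_2\le\|f\|_2$. Furthermore $\|g_2\|_2^2=4\sum_{Q\in J}\Delta_Q^2\mu(Q')\le8\|f\|_2^2$. □

### 5.2 Proof of Theorem 2

We need two auxiliary results. The first compares thresholding with the linear sums

$$\Lambda_Kf=\sum_{k(Q)<K}a_Qh_Q\quad(K\in\mathbb Z),\qquad\Lambda^*f=\sup_K|\Lambda_Kf|.$$

**Lemma 3** *For every $\mu$ and every $f\in L_2(\mu)$ with mean zero there is a function $G$ such that $S^*f\le\Lambda^*f+G$ and $\|G\|_2\le c\|f\|_2$.*

**Proof.** For $r\in\mathbb Z$ set

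$$J_r=\{Q:2^{r-1}<|\Delta_Q|\le2^r\},\qquad e_r=\sum_{Q\in J_r}a_Q^2,\qquad\Gamma_r=\sup_k\sum_{Q\in J_r\cap\mathcal K_k}|a_Qh_Q|.$$

Bound the $q$-th power of the supremum by the sum of the $q$-th powers. Then Lemma 1 b) gives

$$\|\Gamma_r\|_1\le c\,2^{-r}e_r,\qquad\|\Gamma_r\|_3^3\le c\,2^re_r. \tag{14}$$

Fix $\rho\in\mathbb Z$ and $\delta>0$, and choose $j$ with $2^{-j-1}<\delta\le2^{-j}$. For $Q\in J_r\cap\mathcal K_k$ we have $2^{r-k-2}<|a_Q|\le2^{r-k}$. So this term occurs in $S_\delta f$ if $k\le j+r-2$, and does not occur if $k\ge j+r+1$. It occurs in $\Lambda_{j+\rho}f$ exactly if $k<j+\rho$. Within $J_r$, the two sums can therefore differ only in the classes with

$$j+\min\{r,\rho\}-1\le k\le j+\max\{r,\rho\}.$$

Hence

$$|S_\delta f-\Lambda_{j+\rho}f|\le G_\rho:=\sum_r(|r-\rho|+2)\,\Gamma_r.$$

The right-hand side does not depend on $\delta$. So $S^*f\le\Lambda^*f+G$, where $G=\inf_\rho G_\rho$ is the pointwise infimum.

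We bound $G$ as in the proof of the Marcinkiewicz interpolation theorem. If $\Gamma_r\le2^\rho(|r-\rho|+2)^{-3}$ for all $r$, then $G\le G_\rho\le2^{\rho+1}$. Apply Markov's inequality and (14), using third moments for $r\le\rho$ and first moments for $r>\rho$. This yields

$$\mu\{G>2^{\rho+1}\}\le c\,4^{-\rho}\sum_r(|r-\rho|+2)^9\,2^{-|r-\rho|}e_r.$$

Consequently

$$\|G\|_2^2\le16\sum_\rho4^\rho\mu\{G>2^{\rho+1}\}\le c\sum_re_r=c\|f\|_2^2. \qquad\square$$

**Lemma 4** *Let $f\in L_2(\mu)$, and let each of $f_1,\dots,f_b$ be the sum of a subset of the terms $a_Qh_Q$ of $f$. Then*

$$\big\|\max_{i\le b}Mf_i\big\|_2^2\le c\log(b+1)\,\|f\|_2^2.$$

**Proof.** Set $V=\sum_Qa_Q^2\,(h_Q^2+1_Q/\mu(Q))$, so that $\int V\,d\mu\le2\|f\|_2^2$. Fix $i$ and put

$$g_\ell=E_\ell f_i,\qquad\xi_\ell=g_{\ell+1}-g_\ell,\qquad V_\ell=\sum_{j<\ell}(\xi_j^2+E_j\xi_j^2).$$

Then $g_0=0$ and $V_\ell\le V$. The inequality $e^{s-s^2/2}\le1+s+s^2/2$ holds for all real $s$. It shows that $\exp(\theta g_\ell-\theta^2V_\ell/2)$ is a positive supermartingale for every $\theta\in\mathbb R$.

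Let $t>0$ and $y\ge1$, and let $\tau$ be the first $\ell$ with $|g_\ell|>t$. On the set $\{Mf_i>3t,\ V\le t^2/y\}$ we have $\tau<\infty$ and $|g_\tau|\le t+\sqrt V\le2t$. So $|g_\ell-g_\tau|>t$ for some $\ell>\tau$. For one of the two values $\theta=\pm y/t$ this implies

$$\theta(g_\ell-g_\tau)-\theta^2(V_\ell-V_\tau)/2>y/2.$$

The maximal inequality for positive supermartingales, applied conditionally at time $\tau$, gives

$$\mu\{Mf_i>3t,\ V\le t^2/y\}\le2e^{-y/2}\mu\{Mf_i>t\}.$$

Therefore

$$\mu\{\max_iMf_i>3t\}\le\mu\{yV>t^2\}+2e^{-y/2}\sum_i\mu\{Mf_i>t\}.$$

Integration against $2t\,dt$ and Doob's inequality yield

$$\|\max_iMf_i\|_2^2\le9\,(2y+8be^{-y/2})\|f\|_2^2.$$

Choose $y=2\log(b+1)$. □

**Proof of Theorem 2.** We may assume that $f$ has mean zero.

Assume (i) and put $b=\lceil\log_2B\rceil$. If $a_Q\ne0$ and $R\subseteq Q$ is active, then (3) gives $\sigma_R^2\le\mu(Q)/4\le B\sigma_Q^2/2$. Hence

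$$k(R)>k(Q)-b. \tag{15}$$

For $K\in\mathbb Z$ let $f_K$ be the sum of the terms of $f$ with $k(Q)\in[K-b,K)+2b\mathbb Z$. There are at most $2b$ different functions $f_K$, and

$$\Lambda_Kf=\Lambda_Kf_K+\Lambda_{K-b}f_{K-b}.$$

A term of $f_K$ which is omitted in $\Lambda_Kf_K$ has $k(Q)\ge K+b$. By (15), all terms belonging to subcells of $Q$ are then omitted as well. So along the cells containing a point $x$, the finite sum $\Lambda_Kf_K$ uses an initial segment of the terms of $f_K$. This means $\Lambda_Kf_K(x)=E_\ell f_K(x)$ for some $\ell$. Thus $\Lambda^*f\le2\max_KMf_K$, and (9) follows from Lemmas 3 and 4.

Assume (ii) and let $J=\{Q:a_Q\ne0,\ p_Q<1/B\}$. Let $f^\circ$ be the sum of the terms outside $J$. Then

$$S^*f\le S^*f^\circ+\sum_{Q\in J}|a_Qh_Q|.$$

The function $f^\circ$ satisfies (i). Since $\sum_{Q\in J}p_Q1_Q\le1$, Lemma 1 c) bounds the norm of the last sum by $6\|f\|_2$. This proves (9).

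For the converse, let $T_N\le B<T_{N+1}$ with $N\ge16$. Apply Lemma 2 to $A=[0,1]^d$, and let $\mu$ be uniform on each leaf. The function $g$ satisfies (i) and (ii), $\|g\|_2\le3\sqrt N$ and $\|S^*g\|_2\ge N/5$. By (11), $\log\log B\le N+1$, which gives the assertion. For $B<T_{16}$, a single classical Haar function suffices. □

### 5.3 Removal of the randomness, and proof of Theorem 5

In this subsection $a_Q=a_Q(m)$. Set

$$U_\delta=\delta\Big(1+\sum_{Q:|a_Q|>\delta/2}|h_Q|\Big).$$

**Lemma 5** *There are events $\Omega_n$ with $\mathbf P(\Omega_n^c)\le2^{d+3}n^{-4}$ on which*

$$|\tilde m_n-E_{D_n}S_{\delta_n}m|\le6\,U_{\delta_n}. \tag{16}$$

*Moreover, with probability one,*

$$\tilde m_n-E_{D_n}S_{\delta_n}m\to0\quad\text{a.e.} \tag{17}$$

**Proof.** Write $\delta=\delta_n$ and $z=\delta/(16L)$. If $A$ contains no data point, put $\bar Y_A=m_A$. Let $\Omega_n$ be the event that

$$\big|\sqrt{\mu_n(A)}-\sqrt{\mu(A)}\big|\le z\qquad\text{and}\qquad\sqrt{\mu_n(A)}\,|\bar Y_A-m_A|\le\delta/8$$

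for all cells $A$ of positive measure and level at most $D_n$. There are at most $2^{d+1}n$ such cells.

The first inequality fails with probability at most $2e^{-nz^2}$. This follows from Chernoff's bound, because the Kullback–Leibler divergence between Bernoulli distributions with means $p'$ and $p$ is at least $(\sqrt{p'}-\sqrt p)^2$. For the second inequality, condition on the indicators $1_A(X_i)$. The $Y_i$ with $X_i\in A$ are then independent with mean $m_A$. By (A2) and Hoeffding's lemma they are sub-Gaussian with variance factor $\kappa^2+L^2$. So the second inequality fails with probability at most $2\exp(-n\delta^2/(128(\kappa^2+L^2)))$. By (6), both bounds are at most $2n^{-5}$, which gives the bound on $\mathbf P(\Omega_n^c)$.

From now on we work on $\Omega_n$. Let $\ell(Q)<D_n$. We have $\sigma_Q=\phi(\sqrt{\mu(Q')},\sqrt{\mu(Q'')})$ with $\phi(s,t)=st/\sqrt{s^2+t^2}$ and $\phi(0,0)=0$. The partial derivatives of $\phi$ are nonnegative and their sum is at most one. Hence $|\hat\sigma_Q-\sigma_Q|\le z$. Since $\hat\sigma_Q^2\le\mu_n(A)$ for both halves $A$ of $Q$, and $|\Delta_Q|\le2L$, we get

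$$|\hat a_Q-a_Q|\le\delta/4+2Lz<\delta/2.$$

If $|a_Q|\le\delta/2$, then $Q$ contributes neither to $\tilde m_n$ nor to $S_\delta m$.

If $|a_Q|>\delta/2$, set $\theta=\delta/(8|a_Q|)<1/4$. From $\sigma_Q\ge|a_Q|/(2L)$ we get $z\le\theta\sigma_Q$. So $\hat\sigma_Q/\sigma_Q$ lies in $[1-\theta,1+\theta]$, and so does $\sqrt{\mu_n(A)/\mu(A)}$ for both halves $A$. By (2), $|\hat h_Q-h_Q|\le6\theta|h_Q|$ and $|\hat h_Q|\le\frac52|h_Q|$. With (4) this gives

$$\begin{aligned}\big|\eta_\delta(\hat a_Q)\hat h_Q-1_{\{|a_Q|>\delta\}}a_Qh_Q\big|&\le|\eta_\delta(\hat a_Q)-a_Q|\,|\hat h_Q|+|a_Q|\,|\hat h_Q-h_Q|+\delta|h_Q|\\&\le\Big(\frac{15}4+\frac34+1\Big)\delta|h_Q|.\end{aligned}$$

The constant terms differ by at most $9\delta/8$. This proves (16).

For $2^{-j-1}<\delta\le2^{-j}$ we have $U_\delta\le\delta+Z_j$, where $Z_j=2^{-j}\sum_{|a_Q|>2^{-j-2}}|h_Q|$. By Lemma 1 a),

$$\sum_j\|Z_j\|_2^2\le c\sum_j4^{-j}\,|\{Q:|a_Q|>2^{-j-2}\}|\le c\sum_Qa_Q^2<\infty.$$

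Hence $U_\delta\to0$ a.e. as $\delta\to0$. Now (17) follows from (16) and the Borel–Cantelli lemma. □

**Proof of Theorem 5.** By Parseval's identity and Lemma 1 a),

$$\|m-E_{D_n}S_{\delta_n}m\|_2^2=\sum_{\ell(Q)<D_n,\ |a_Q|\le\delta_n}a_Q^2+\sum_{\ell(Q)\ge D_n}a_Q^2$$

and

$$\|U_{\delta_n}\|_2^2\le c\Big(\delta_n^2+\sum_Q\min\{a_Q^2,\delta_n^2\}\Big).$$

Together with (16) this bounds the error on $\Omega_n$.

We always have $|\hat a_Q\hat h_Q|\le2\max_i|Y_i|$, and (4) implies $|\eta_\delta(t)|\le2|t|$. So $|\tilde m_n|\le(4D_n+2)\max_i|Y_i|$. Since $\mathbf E\max_iY_i^4\le n\mathbf EY^4\le cn$, the Cauchy–Schwarz inequality shows that $\Omega_n^c$ contributes at most $cD_n^2n^{1/2}n^{-2}\le c\delta_n^2$ to the expected error. □

### 5.4 Proofs of the convergence statements

**Proof of Theorem 1 a).** Write $D=D_n$. By (17) and $E_Dm\to m$, it suffices to show that

$$E_D(m-S_{\delta_n}m)=\sum_{\ell(Q)<D,\ |a_Q|\le\delta_n}a_Qh_Q\to0\quad\text{a.e.} \tag{18}$$

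First we show that only the last levels matter. Set $\zeta(x)=\inf_\ell2^\ell\mu(Q_\ell(x))$. The maximal cells with $\mu(Q)<t\,2^{-\ell(Q)}$ are disjoint, and $2^{-\ell(Q)}$ is the volume of $Q$. So $\mu\{\zeta<t\}\le t$, and $\zeta>0$ a.e. For $Q=Q_\ell(x)$, (2) and (3) give

$$|h_Q(x)|\le\mu(Q_{\ell+1}(x))^{-1/2}\le(2^{\ell+1}/\zeta(x))^{1/2}.$$

Put $D'=D-\lceil2\log_2D\rceil$. Since $\delta_n^2\le c_12^dD2^{-D}$, the terms in (18) with $\ell(Q)<D'$ contribute at most

$$4\delta_n2^{D'/2}\zeta(x)^{-1/2}\le c\,(D\zeta(x))^{-1/2}\to0.$$

For the remaining terms, set $b_1=16$ and $b_{i+1}=b_i+\lceil4\log_2b_i\rceil$. Define

$$f_i=E_{b_{i+1}}m-E_{b_i}m,\qquad F_i=2M(|f_i|+S^*f_i).$$

The function $f_i$ satisfies condition (ii) of Theorem 2 with $B=\lceil4\log_2b_i\rceil$. By (9), Doob's inequality and (7),

$$\sum_i\|F_i\|_2^2\le c\sum_i\lambda_3(b_i)\|f_i\|_2^2<\infty.$$

So $F_i\to0$ a.e. For large $n$, the interval $[D',D)$ is too short to contain an interval $[b_i,b_{i+1})$. It therefore meets at most two of them, and their indices tend to infinity with $n$. The levels in $[D',D)\cap[b_i,b_{i+1})$ contribute $(E_D-E_{D'})(f_i-S_{\delta_n}f_i)$ to (18), which is bounded in absolute value by $F_i$. This proves (18). □

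**Proof of Theorem 3 a).** We may assume that $f$ has mean zero. For $i\ge0$ let $f_i$ be the sum of the terms with $2^i\le\lambda_2(1/|a_Q|)<2^{i+1}$. By assumption, $\sum_i2^i\|f_i\|_2^2<\infty$. Hence $\sum_i\|f_i\|_2<\infty$, and $\sum_if_i=f$ a.e.

The function $f_i$ has at most $\|f\|_2^2\exp(2\exp(2^{i+1}))$ terms. So Theorem 2 gives $\|S^*f_i\|_2^2\le c\,2^i\|f_i\|_2^2$, with $c$ depending on $\|f\|_2$. It follows that $S^*f_i\to0$ a.e. If $2^i\le\lambda_2(1/\delta)<2^{i+1}$, then

$$S_\delta f=f_0+\dots+f_{i-1}+S_\delta f_i,$$

and the assertion follows. □

**Proof of Theorem 4.** Set $\Psi f=\limsup_{\delta\to0}M(f-S_\delta f)$. It suffices to show $\Psi f=0$ a.e. for all $f\in L_2(\mu)$, since this implies both $S_\delta f\to f$ a.e. and (18).

Fix $B\ge16$ and put $J=\{Q\text{ active}:p_Q<1/B\}$. Write $f=f_1+f_2$, where $f_2$ is the sum of the terms in $J$. Then $\Psi f\le\Psi f_1+\Psi f_2$.

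Removing finitely many terms does not change $\Psi$. So with $g=f_1-E_\ell f_1$ we have $\Psi f_1=\Psi g\le M(|g|+S^*g)$. By Theorem 2 (i), the norm of the right-hand side tends to zero as $\ell\to\infty$. Hence $\Psi f_1=0$ a.e.

Let $A_B$ be the set where the infimum in (10) is at least $1/B$, and let $J_0$ consist of the cells in $J$ which meet $A_B$. No set $Q'$ with $Q\in J$ meets $A_B$. Therefore the sets $Q'$, $Q\in J_0$, are disjoint, and

$$\int\sum_{Q\in J_0}p_Q1_Q\,d\mu=\sum_{Q\in J_0}\mu(Q')\le1.$$

By Lemma 1 c), the series of $f_2$ converges absolutely a.e. on $A_B$. So $\Psi f_2=0$ a.e. on $A_B$. Let $B\to\infty$ and use (10). □

### 5.5 Proofs of the divergence statements

**The construction.** We define $\mu$ in stages $v=1,2,\dots$. Stage $v$ depends on integers $K_v\ge N_v$ and on a number $\gamma_v\in\{1/N_v,\,v/N_v\}$. Put $\ell_0=0$ and $N_0=\beta_0=1$. Suppose that the masses at level $\ell_{v-1}$ have been fixed. Choose $N_v$ so large that all positive masses at this level are at least $2^{-N_v}$, and that

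$$N_v\ge25N_{v-1},\qquad N_v\ge\ell_{v-1}+2d,\qquad2^{-N_v}\le\beta_{v-1}/2. \tag{19}$$

Then proceed in three steps.

1. Split all masses evenly for $K_v$ levels.
2. Apply Lemma 2 with $N=N_v$ in every resulting cell of positive mass. Let $g_v$ be the sum of the functions $g$, and let $H_v$ be the union of the sets $H$.
3. Pass the whole mass of every resulting cell to the product of the second quarters of its edges. This product is a cell $2d$ levels further down.

Finally, set

$$\ell_v=\ell_{v-1}+K_v+T_{N_v}+2d,\qquad\beta_v=\gamma_v^2\,2^{-N_v-K_v}/T_{N_v}.$$

The closure of each cell chosen in step 3 lies in the interior of the cell it comes from. So every infinite nested sequence of cells of positive mass has exactly one common point. The masses therefore define a Borel probability measure $\mu$, carried by the compact set $\mathcal C$ of these points.

Two points of $\mathcal C$ at which $g_v$ differs have distance at least $2^{-\ell_v}$. By Lipschitz extension and truncation we can redefine $g_v$ outside $\mathcal C$, which changes no coefficient, so that on $[0,1]^d$

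$$|g_v|\le3\sqrt{N_v},\qquad|g_v(x)-g_v(z)|\le6\sqrt{N_v}\,\min\{1,2^{\ell_v}\|x-z\|\}. \tag{20}$$

Define

$$m=\sum_{v\ge1}(-1)^v\gamma_vg_v.$$

Since $|\gamma_vg_v|\le3v\,5^{-v}$, the function $m$ is continuous and $|m|\le1$. Different stages use different Haar functions, and the squared coefficients of stage $v$ sum to at most $9v^2/N_v$.

By Lemma 2 b), the nonzero squared coefficients of stage $v$ lie in $[\beta_v,2^{-K_v}]$. By Lemma 2 c), for each $x\in H_v\cap\mathcal C$ there is a number $u_v(x)$ in the same interval such that $S_\delta(\gamma_vg_v)(x)\ge\gamma_vN_v/4$ whenever

$$u_v(x)/2\le\delta^2\le u_v(x). \tag{21}$$

By (19), $\beta_j\le2^{-K_j}\le\beta_{j-1}/2$ for all $j$. So a threshold satisfying (21) keeps all terms of the earlier stages and no term of the later stages. Consequently

$$S_\delta m=E_{\ell_v}S_\delta m\quad\text{and}\quad(-1)^v\big(S_\delta m(x)-m(x)\big)\ge\frac{\gamma_vN_v}4-\sum_{j\ge v}3j\,5^{-j}. \tag{22}$$

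The set $H_v$ is a union of cells of level $\ell_v$. Its conditional probability given any cell of level $\ell_{v-1}$ is at least $3/4$. Hence almost every $x$ lies in $H_v$ for infinitely many even $v$ and for infinitely many odd $v$.

**Proof of Theorem 3 b).** Take $K_v=N_v$, $\gamma_v=v/N_v$ and $f=m$. The divergence follows from (22).

Since $\beta_v\ge T_{N_v}^{-2}$, the nonzero coefficients of stage $v$ satisfy $N_v\le1/|a_Q|\le T_{N_v}$. Choose $N_v$ in addition so large that $w(t)\le v^{-4}\lambda_2(t)$ for $t\ge N_v$. By (11),

$$\sum_{a_Q\ne0}a_Q^2\,w(1/|a_Q|)\le\sum_v\frac{9v^2}{N_v}\cdot\frac{N_v}{v^4}<\infty. \qquad\square$$

**Proof of Theorem 1 b).** Take $K_v=4^{T_{N_v}}$ and $\gamma_v=v/N_v$. Then $\ell_v\le2K_v$, so $\log\ell_v\le2T_{N_v}$, and (11) gives

$$\lambda_3(\ell_v)\le N_v. \tag{23}$$

The terms of stage $v$ have levels between $N_v$ and $\ell_v$. Choose $N_v$ in addition so large that $w(\ell)\le v^{-4}\lambda_3(\ell)$ for $\ell\ge N_v$. As above, $\sum_Qa_Q^2w(\ell(Q))\le\sum_v9v^{-2}<\infty$.

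It remains to check that the estimate uses the thresholds (21) and reaches the levels of stage $v$. Let $v$ be large and $x\in H_v\cap\mathcal C$. Let $n$ be the smallest integer $n\ge3$ with $\delta_n^2\le u_v(x)$. Then $n\to\infty$ as $v\to\infty$. Since $\delta_n^2\ge\delta_{n-1}^2/2$, the threshold $\delta_n$ satisfies (21).

From $\delta_n^2\le2^{-K_v}$ we get $n\ge c_12^{K_v}\log n$. For large $v$ this implies first $n\ge2^{K_v}$, and then $n\ge c_1\log(2)\,K_v2^{K_v}$. Therefore

$$D_n\ge\log_2n\ge K_v+2T_{N_v}+\log_2(c_1\log2)\ge K_v+T_{N_v}+N_v\ge\ell_v$$

for large $v$. So $E_{D_n}S_{\delta_n}m=S_{\delta_n}m$, and the assertion follows from (22) and (17). □

**End of the proof of Corollary 1.** Take $K_v=4^{T_{N_v}}$ and $\gamma_v=1/N_v$. The preceding argument shows that, with probability one,

$$\limsup_n\tilde m_n\ge m+\tfrac14\quad\text{and}\quad\liminf_n\tilde m_n\le m-\tfrac14\qquad\text{a.e.}$$

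We verify (8) with $\alpha=1/2$. Let $t=\|x-z\|>0$. By (20),

$$|m(x)-m(z)|\le6\sum_vN_v^{-1/2}\min\{1,2^{\ell_v}t\},$$

and (23) gives $\lambda_4(2^{\ell_v})\le N_v$.

If $2^{\ell_v}t\ge1$, then $N_v\ge\lambda_4(1/t)$. Since $N_v\ge25N_{v-1}$, these terms sum to at most $c\,\lambda_4(1/t)^{-1/2}$.

If $2^{\ell_v}t<1$, then $\lambda_4(1/t)\le N_v/(2^{\ell_v}t)$. So the $v$-th term is at most $(2^{\ell_v}t)^{1/2}\lambda_4(1/t)^{-1/2}$. These terms are dominated by a geometric series and also sum to at most $c\,\lambda_4(1/t)^{-1/2}$. □
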